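\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\takeaway}[2]{\begin{center}\fbox{\parbox{0.75\linewidth}{\textbf{#1 Takeaway:} \emph{#2}}}\end{center}}

\title{Optimal widths for factorized levelset integral kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levelset integral kernels represent an integral transform of unknown geometry through a pair of $d$-dimensional embeddings, as in cross-attention. Their known universality bound requires $d=O(\epsilon^{-\max\{N,n\}/2})$, where $N,n$ are the dimensions of the two domains. We determine how far this can be lowered. In the $L^2$ operator norm, every compact positivity-preserving operator can be approximated with relative error $C/d$, where $C$ is an absolute constant: neither dimension nor smoothness enters. The construction stores the operator in a table of divisibilities and reads it through inner products of random integer vectors. The Funk transform shows that this rate is optimal among kernels that concentrate near their zero levelset. In the uniform norm, in which the known bound is stated, we find the exact order of the width for $C^k$ levelset functions. At fixed accuracy it is governed by the dimension of the fibers. The matching lower bound allows arbitrary embeddings, and holds in every neighborhood of the ray transform in three or more dimensions.
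\end{abstract}

\medskip

\noindent Many operators in imaging integrate a function over a family of curves or surfaces that is not known in advance. To learn such operators, Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk~\cite{source} describe the family as the zero set of a function $f(y,x)$, and factorize $f$ as an inner product of an embedding of $y$ with an embedding of $x$. We call the dimension $d$ of these embeddings the \emph{width}. It sets the memory used by each point and the arithmetic spent on each pair of points.

Lemma~2 of \cite{source} proves universality with $d=O(\epsilon^{-\max\{N,n\}/2})$, using polynomial embeddings. In the remark that follows it, the authors anticipate that neural networks will need a much smaller width. Since networks can approximate any continuous embedding, this raises a definite question: how small can the width be when the embeddings are unrestricted?

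The answer depends on the norm. In the $L^2$ operator norm, width $O(1/\epsilon)$ suffices in every dimension and with no smoothness (Theorem~\ref{thm:upper}). This is optimal in the regime for which the architecture was designed (Theorem~\ref{thm:funk}). In the uniform norm of \cite[Lemma~2]{source}, a curse of dimensionality remains whatever the embeddings, and we determine its exact order (Theorem~\ref{thm:uniform}). Configurations of integer vectors supply both the construction in the first norm and the obstruction in the second.

\section{Low-Rank Attention}

For softmax attention on finitely many tokens, Bhojanapalli et al.~\cite{bhoj} show that a width equal to the number of tokens represents every positive stochastic matrix, and that smaller widths can fail. Sparse patterns are much cheaper~\cite{likho,sanford}. Amsel, Yehudai and Bruna~\cite{amsel} prove lower bounds for heads that see a low-rank linear projection of the keys. Sui, Zhang and Tang~\cite{sui} study the approximate rank of the attention matrix itself, rather than the rank of its scores.

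Our domains are continuous and both embeddings are nonlinear, so there is no token count and no linear structure to exploit. The usual benchmark for dimension-free approximation is the rate $d^{-1/2}$ obtained by random sampling, as in Barron's theorem~\cite{barron}. Our faster rate is closer in spirit to Kolmogorov superposition and to networks that hide a large table in a few weights~\cite{maiorov,yarotsky}. Those results choose a special outer function or activation. Here the only interaction between $y$ and $x$ is a fixed Gaussian of a bilinear form.

\section{Factorized Levelset Kernels}

Let $Y,X$ be compact manifolds, possibly with corners, of dimensions $N,n\geq1$. They carry smooth positive probability measures, written $dy,dx$. The following architecture is that of \cite{source}.

\begin{definition}
A \emph{factorized kernel} of width $d\geq1$ with $m$ components is given by a scale $\lambda>0$ and continuous maps $\psi_Y:Y\to\R^{d\times m}$, $\psi_X:X\to\R^{d\times m}$, $b:Y\to\R^m$, $w:Y\to(0,\infty)$. Put $f(y,x)=\ip{\psi_Y(y)}{\psi_X(x)}+b(y)\in\R^m$, with one inner product for each column. The kernel acts by
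\begin{equation}\label{eq:kernel}
Lu(y)=w(y)\int_X p_y(x)u(x)\,dx,\qquad
p_y(x)=\frac{e^{-\lambda|f(y,x)|^2}}{\int_X e^{-\lambda|f(y,\tilde x)|^2}d\tilde x}.
\end{equation}
\end{definition}

To measure how closely $L$ follows the zero levelset of $f$, we use the \emph{energy}
\[
\mathcal E(L)=\iint\lambda|f(y,x)|^2p_y(x)\,dx\,dy .
\]
If $X$ is closed and each $f(y,\cdot)$ vanishes nondegenerately on a fiber of codimension $n''$, then $\mathcal E(L)\to n''/2$ as $\lambda\to\infty$ by Laplace's method. Bounded energy is thus the intended regime.

Both $L$ and $\mathcal E(L)$ depend continuously on the defining maps in the uniform norm. Our upper bounds therefore hold with maps from any dense class, such as smooth functions or multilayer perceptrons.

Three geometries will serve as hard instances. In the last two, $n=n'+n''$ with $n',n''\geq1$, and
\begin{equation}\label{eq:boxes}
x=(x',x'')\in X=[-1,1]^n,\qquad y=(y',y'')\in Y=[-\tfrac1{2n},\tfrac1{2n}]^N,\qquad x'',y''\in\R^{n''}.
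\end{equation}

\begin{example}[Funk Transform]\label{ex:funk}
Let $Y=X=\R\mathrm P^n$, $n\geq2$, with the invariant measure. The Funk transform $F_nu(y)$ is the average of $u$ over $\{x:x\perp y\}$. It is a compact double fibration transform of norm one that satisfies the Bolker condition.
\end{example}

\begin{example}[Parallel Fibers]\label{ex:flat}
For any $N\geq n$, the function $f_0(y,x)=x''-y''$ describes a family of parallel $n'$-planes.
\end{example}

\begin{example}[Plane and Ray Transforms]\label{ex:plane}
Let $N=(n'+1)n''$ and regard $y'$ as an $n''\times n'$ matrix. Then $f_0(y,x)=x''-y''-y'x'$ describes an open set of affine $n'$-planes. The case $n'=1$ is the Euclidean ray transform.
\end{example}

\section{Dimension-Free Approximation}

In this section, $\|\cdot\|$ denotes the operator norm from $L^2(X)$ to $L^2(Y)$. It controls the error against Gabor atoms used in \cite[Theorem~1]{source}.

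\subsection{Universality}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $R:L^2(X)\to L^2(Y)$ be a nonzero compact operator that maps nonnegative functions to nonnegative functions. For every $d\geq1$ and $\lambda>0$, there is a factorized kernel $L$ of width $d$ and scale $\lambda$, with one component and $\mathcal E(L)\leq1$, such that
\[
\|L-R\|\leq\frac Cd\,\|R\| .
\]
\end{theorem}

The theorem covers all smoothed levelset kernels. On closed manifolds it also covers all double fibration transforms with fibers of positive dimension that satisfy the Bolker condition, because $R^*R$ is then a pseudodifferential operator of negative order~\cite{gs}.

The proof first replaces $R$ by a multiple of a large zero-one matrix $H$. We give column $i$ a prime $\pi_i$, and give row $j$ the product $B_j$ of the primes with $H_{ji}=1$. Thus $H_{ji}=1$ exactly when $B_j/\pi_i$ is an integer. The remaining $d-1$ coordinates test for integrality. We fill them with integer vectors $v(y),v'(x)$ that vary within each cell, and put
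\[
f(y,x)=\ip{v(y)}{v'(x)}-B_j/\pi_i .
\]
This function can vanish only in blocks with $H_{ji}=1$. In each such block its zero set is very sparse, but the circle method shows that it acts as a constant kernel up to a relative error $O(1/d)$.

\takeaway{First}{In the operator norm, the width need not depend on dimension or smoothness.}

\begin{remark}
These embeddings oscillate rapidly. Theorem~\ref{thm:upper} does not bound the size of the networks computing them, or the number of points needed to discretize $L$.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:funk}
Let $L$ be a factorized kernel on $\R\mathrm P^n$ of width $d$ with $m$ components.
\begin{enumerate}
\item For each $E\geq1$ there is $\eta>0$, depending only on $E$, such that $\mathcal E(L)\leq E$ and $\|L-F_n\|\leq\eta/n$ imply $md+1\geq n/40$.
\item There is an absolute $\eta>0$ such that $\|L-F_n\|\leq\eta/n$ implies $m(d+1)^2\geq n/200$, whatever the energy.
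\end{enumerate}
\end{theorem}

Take $n\asymp1/\epsilon$. For fixed $m$ and $E$, the least width that achieves relative error $\epsilon$ for all operators in Theorem~\ref{thm:upper} is then $\Theta(1/\epsilon)$, and double fibration transforms already require it. Without an energy bound, we only locate this width between the orders $\epsilon^{-1/2}$ and $\epsilon^{-1}$. The proof adapts the isotropic rescaling in Forster's lower bound for sign rank~\cite{forster}.

\section{Uniform Approximation}

We turn to the norm of \cite[Lemma~2]{source}, on the domains \eqref{eq:boxes}. Fix an integer $k\geq2$ and a constant $M$.

\begin{assumption}\label{ass}
The function $f:Y\times X\to\R^m$ satisfies:
\begin{enumerate}
\item[(i)] $\|f\|_{C^k}\leq M$;
\item[(ii)] wherever $|f|\leq1/M$, some $n''\times n''$ minor of $\nabla_xf$ has modulus at least $1/M$;
\item[(iii)] $\int_Xe^{-\lambda|f(y,x)|^2}dx\geq\lambda^{-n''/2}/M$ for all $y$ and all $\lambda\geq1$.
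\end{enumerate}
\end{assumption}

These are quantitative forms of the smoothness, rank and normalization properties used in \cite{source}. Let $R^\lambda$ be given by \eqref{eq:kernel} with this unfactorized $f$ and $w=1$. We seek a factorized kernel with
\begin{equation}\label{eq:goal}
|R^\lambda u(y)-Lu(y)|\leq\sqrt\lambda\,\epsilon\,\|u\|_\infty
\qquad\text{for all }y\in Y,\ u\in C(X).
\end{equation}

\subsection{The Exact Order}

\begin{theorem}\label{thm:uniform}
There is $\tau_0>0$, depending only on the dimensions, such that the following holds whenever $\lambda\geq16$ and $0<\sqrt\lambda\,\epsilon\leq\tau_0$. Put
\[
d_*=\epsilon^{-n'/k}+\lambda^{-n''/2}\epsilon^{-n/k}.
\]
\begin{enumerate}
\item Under Assumption~\ref{ass}, some factorized kernel with $m$ components and width $d\leq Cd_*$ satisfies \eqref{eq:goal}. Here $C$ depends only on $m,n,k,M$.
\item Let $f_0$ be as in Example~\ref{ex:flat}, or as in Example~\ref{ex:plane} with $n''\geq2$. Every neighborhood $\mathcal U$ of $f_0$ in $C^k(Y\times X;\R^{n''})$ contains a smooth $f$, depending on $\lambda$ and $\epsilon$, for which every factorized kernel satisfying \eqref{eq:goal} has $md\geq cd_*$. Here $m$ is arbitrary and $c>0$ depends only on $\mathcal U$.
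\end{enumerate}
\end{theorem}

Functions near $f_0$ satisfy Assumption~\ref{ass} with a fixed $M$, since $\nabla_{x''}f$ is close to the identity and their zero sets are graphs over $(y,x')$. So $d_*$ is the optimal order for all $N\geq n$. Example~\ref{ex:plane} satisfies the Bolker condition, which persists under small $C^2$ perturbations. That condition therefore does not remove the obstruction.

For $k=2$, \cite[Lemma~2]{source} gives error $O(\lambda^{(n''+1)/2}\epsilon)$ at width $O(\epsilon^{-\max\{N,n\}/2})$. At fixed $\lambda$, Theorem~\ref{thm:uniform} says that $\max\{N,n\}$ can be replaced by $n$ and by nothing smaller. At fixed error, the optimal width is of order $\lambda^{n'/(2k)}$. For curved rays in $\R^3$ with $N=4$ and $k=2$, this lowers the bound from $\lambda^3$ to $\lambda^{1/4}$.

\takeaway{Second}{In the uniform norm at fixed accuracy, the width is governed by the dimension of the fibers.}

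The upper bound lets distant wavelets share a coefficient, much as in multiresolution hash encodings~\cite{mueller}. The lower bound counts sign patterns, following Alon, Frankl and R\"odl~\cite{afr}. This count is effective only on a finite set of points and fibers with many incidences. A uniform grid has too few when the kernel is thin, so we use rational planes of bounded height.

\begin{remark}\label{rem:hyper}
For hyperplanes, that is, Example~\ref{ex:plane} with $n''=1$, our proof gives the lower bound with $\epsilon^{-n'/k}$ replaced by $\epsilon^{-nn'/((n+1)k)}$. We do not know the exact order near this particular geometry.
\end{remark}

\subsection{Lipschitz Inputs}

Errors are also measured on $C^1$ inputs in \cite{source}. In that norm there is no obstruction.

\begin{proposition}\label{prop:weak}
Let $Y\subset\R^N$ and $Ru(y)=w(y)\int u\,d\mu_y$, where $w>0$ is continuous and $\mu_y$ is a weakly continuous family of probability measures on $X$. For every $\epsilon>0$, some factorized kernel of width one with $N$ components satisfies $\|Ru-Lu\|_\infty\leq\epsilon\operatorname{Lip}(u)$ for all Lipschitz $u$.
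\end{proposition}

\section{Conclusion}

The width needed by a factorized levelset kernel depends on the inputs against which it is tested. It is constant for Lipschitz inputs, of order $1/\epsilon$ in the $L^2$ operator norm at bounded energy, and of order $d_*$ in the uniform norm. Two questions remain: whether kernels of unbounded energy can beat the rate $1/d$, and whether perturbations of the hyperplane Radon transform are cheaper than the worst case.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Standard Facts}

We use three facts about lattices~\cite{cassels,schmidt}, with constants depending only on the rank.
\begin{enumerate}
\item[(L1)] If a lattice of rank $r$ and determinant $\mathcal D$ contains $r$ independent vectors of length at most $t$, then it has $O(t^r/\mathcal D)$ points of length at most $t$.
\item[(L2)] For a rational subspace $W\subset\R^s$, the lattices $W\cap\Z^s$ and $W^\perp\cap\Z^s$ have equal determinants.
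\item[(L3)] The product of the successive minima is comparable to the determinant.
\end{enumerate}

For independent uniform $\omega,\omega'\in S^{r-1}$, $r\geq3$, the variable $t=\ip\omega{\omega'}$ has density $c_r(1-t^2)^{(r-3)/2}$ with $c_r\asymp\sqrt r$. By the Funk--Hecke formula, a kernel $\Phi(t)$ acts on spherical harmonics of degree $l$ by the scalar $\E[\Phi(t)P_l(t)]$. Laplace's formula reads $P_l(t)=\E(t+i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is one coordinate of a uniform point of $S^{r-2}$; see \cite{ah}. The base has modulus at most one, so
\begin{equation}\label{eq:legendre}
|P_l(t)|\leq t^2+\frac1{r-1}\qquad(l\geq2).
\end{equation}

\subsection{Inner Products of Integer Vectors}

Write $\|\Phi\|_\mu$ for the norm on $L^2(\mu)$ of the integral operator with kernel $\Phi$. All constants in the rest of this appendix are absolute.

\begin{lemma}\label{lem:integer}
There are $C,r_0$ such that, for all integers $r\geq r_0$ and $s_0\geq1$, some finitely supported probability measure $\mu$ on $\Z^r$ and some $\rho>0$ satisfy
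\[
\big\|\rho^{-1}\one[\ip v{v'}=s]-1\big\|_\mu\leq C/r
\qquad\text{for all integers }|s|\leq s_0 .
\]
\end{lemma}

\begin{proof}
Let $T$ be a large power of two, and let $\gamma(z)\propto e^{-z^2/2T^2}$ be the discrete Gaussian probability on $\Z$. Put $e(t)=e^{2\pi it}$ and
\[
\hat\gamma(t)=\sum_z\gamma(z)e(tz),\qquad
g(\theta)=\sum_{z,z'}\gamma(z)\gamma(z')e(\theta zz')=\sum_z\gamma(z)\hat\gamma(\theta z).
\]
Both are positive, by Poisson summation. We claim that
\begin{equation}\label{eq:three}
\|e(\theta zz')\|_\gamma^2\leq g(\theta),\qquad
g(\theta)\leq1-c\ \text{ for }T^{-2}\leq|\theta|\leq\tfrac12,\qquad
\int_{-1/2}^{1/2}g^3\lesssim T^{-2}.
\end{equation}

For the first claim, the operator times its adjoint has the positive symmetric kernel $\hat\gamma(\theta(z-z'))$. Its row integrals are $\sum_a\gamma(a)\hat\gamma(\theta a)e(\theta az)\leq g(\theta)$, so Schur's test applies.

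For the second, repeated doubling gives powers of two $l,l'\in[1,T]$ with $ll'|\theta|\in[\frac14,\frac12]$. We have
\[
(z+l)(z'+l')-(z+l)z'-z(z'+l')+zz'=ll',
\]
so one of these four products, multiplied by $\theta$, is at distance at least $1/16$ from $\Z$. Letting $(z,z')$ range over $\{1,\dots,T\}^2$, we find at least $T^2/4$ integer pairs in $[1,2T]^2$ whose product has this property. Each has mass $\gtrsim T^{-2}$. Hence $1-g(\theta)=\E(1-\cos2\pi\theta zz')\geq c$.

The integral in the third claim is the probability that independent $v,v'\sim\gamma^{\otimes3}$ are orthogonal. The event $v=0$ has probability $O(T^{-3})$. Otherwise write $v=jv_0$ with $j\geq1$ and $v_0$ primitive. By (L1) and (L2), for $t\geq1$ there are $O(t^2/|v_0|+t)$ integer vectors of length at most $t$ orthogonal to $v_0$. The second term covers the case that they are collinear. Summing over shells of width $T$, the conditional probability of orthogonality is $O(T^{-1}|v_0|^{-1}+T^{-2})$. The claim follows from
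\[
\E\frac{\one[v\neq0]}{|v_0|}
\lesssim T^{-3}\sum_{j\geq1}\sum_{v_0\neq0}\frac{e^{-j^2|v_0|^2/2T^2}}{|v_0|}
\lesssim T^{-3}\sum_{j\geq1}(T/j)^2\lesssim T^{-1}.
\]

Now let $\mu$ be $\gamma^{\otimes r}$ conditioned on the shell $\big||v|/T-\sqrt r\big|\leq r^{-2}$. The length of a standard Gaussian vector has density bounded below near $\sqrt r$. So for large $T$ the shell has probability $\gtrsim r^{-2}$, and $\|\Phi\|_\mu\lesssim r^2\|\Phi\|_{\gamma^{\otimes r}}$ for every kernel $\Phi$.

Fix an even smooth $\chi:\R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $\kappa(t)=\int\chi(\theta)e(\theta t)\,d\theta$ is an even Schwartz function with integral one, and
\[
T^2\one[\ip v{v'}=s]=\kappa\Big(\frac{\ip v{v'}-s}{T^2}\Big)
+T^2\int_{-1/2}^{1/2}\big(1-\chi(T^2\theta)\big)e\big(\theta(\ip v{v'}-s)\big)\,d\theta .
\]
The kernel $e(\theta\ip v{v'})$ is an $r$-fold tensor power. By \eqref{eq:three}, for $r\geq6$ the last term has $\mu$-norm at most
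\[
Cr^2T^2\int_{T^{-2}\leq|\theta|\leq1/2}g^{r/2}\lesssim r^2(1-c)^{r/2-3}\lesssim r^{-3/2}.
\]
Put $\omega=v/|v|$ and $\omega'=v'/|v'|$. On the shell, $|v||v'|/T^2=r+O(r^{-3/2})$. Once $T^2\geq s_0r^{3/2}$, the first term therefore equals $\kappa(r\ip\omega{\omega'})+O(r^{-3/2})$ uniformly.

As $T\to\infty$, the law of $\omega$ converges weakly to the uniform law. The operator norm of any fixed continuous kernel converges with it, as one sees by approximating the kernel uniformly by step functions on cells with null boundary. For the uniform law, $\kappa(r\ip\omega{\omega'})$ has eigenvalues
\[
\kappa_l=\frac{c_r}r\int_{-r}^r\kappa(t)P_l(t/r)(1-t^2/r^2)^{(r-3)/2}\,dt .
\]
Dominated convergence gives $\kappa_0\asymp r^{-1/2}$ for large $r$. Parity gives $\kappa_1=0$, and \eqref{eq:legendre} gives $|\kappa_l|\lesssim r^{-3/2}$ for $l\geq2$. For sufficiently large $T$, we conclude that $\|T^2\one[\ip v{v'}=s]-\kappa_0\|_\mu\lesssim r^{-3/2}$ for all $|s|\leq s_0$. Take $\rho=\kappa_0/T^2$.
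\end{proof}

\subsection{Encoding the Operator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $d\leq r_0$, take $f=0$ and a small constant $w$. Assume from now on that $r=d-1\geq r_0$.

Both domains have nested partitions into $2,4,8,\dots$ sets of equal measure whose conditional expectations converge strongly to the identity. Since $R$ is compact, its compressions to these partitions converge to it in norm. Each compression has a nonnegative step kernel $K_0$, bounded by some $W>0$.

Refine the partitions to $\ell$ cells $Y_j$ and $\ell$ cells $X_i$. Choose independent $H_{ji}\in\{0,1\}$ whose means are the values of $K_0/W$. The matrix $A=H-\E H$ satisfies $\E\operatorname{tr}(AA^\top)^2\leq2\ell^3$. So for some outcome, the step kernel $WA_{ji}$ has operator norm at most $W(2/\ell)^{1/4}$. Taking the compression and then $\ell$ fine enough, we obtain an operator $\bar R$ with kernel $WH_{ji}$ on $Y_j\times X_i$ such that $\|\bar R-R\|\leq\|R\|/d$.

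Choose distinct primes $\pi_1,\dots,\pi_\ell$ and put $B_j=\prod_{i:H_{ji}=1}\pi_i$. Apply Lemma~\ref{lem:integer} with $s_0=\prod_i\pi_i$. As the measures are atomless, there are maps $v:Y\to\Z^r$ and $v':X\to\Z^r$ that have law $\mu$ on every cell. On $Y_j\times X_i$, set
\[
f_1(y,x)=\big\langle(v(y),-B_j),\,(v'(x),1/\pi_i)\big\rangle .
\]
This has width $d$. Let $L_1$ have kernel $W\rho^{-1}\one[f_1=0]$. If $H_{ji}=0$, then $B_j/\pi_i\notin\Z$, and both $L_1$ and $\bar R$ vanish on the block $(j,i)$. If $H_{ji}=1$, then Lemma~\ref{lem:integer} bounds the norm of that block of $L_1-\bar R$ by $CW/(r\ell)$. The norm of a block operator is at most the norm of any entrywise majorant of its matrix of block norms. Therefore
\[
\|L_1-\bar R\|\leq\frac Cr\cdot\frac{W\|H\|}\ell=\frac Cr\|\bar R\|\leq\frac{2C}r\|R\|.
\]

It remains to approximate $L_1$ by a factorized kernel. Where $f_1(y,\cdot)$ vanishes on a set of positive measure, put $f=\Lambda f_1$ and $w(y)=W\rho^{-1}\int e^{-\lambda f^2}dx$. For the other $y$, put $\psi_Y(y)=0$ and $w(y)=1/\Lambda$. The embeddings take finitely many values. Hence, as $\Lambda\to\infty$, the integral kernel tends to that of $L_1$ in $L^\infty$ and the energy tends to zero.

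Fix a large $\Lambda$. Approximate $\psi_Y,\psi_X,\log w$ almost everywhere by uniformly bounded sequences of continuous maps. By dominated convergence, the energies converge and the integral kernels converge in $L^2(Y\times X)$. This gives $L$ with $\mathcal E(L)\leq1$ and $\|L-L_1\|\leq\|R\|/d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:funk}}

The following is a regularized form of the rescalings in \cite{forster,kent}.

\begin{lemma}\label{lem:scale}
Let $\phi:X\to\R^D\setminus\{0\}$ be continuous, $p\in\{1,2\}$ and $\alpha>0$. There is an invertible matrix $G$ such that $z=G\phi$ and $q=(1+|z|^p)^{-1}$ satisfy $\int q\geq3/4$ and
\[
|G^{-\top}\psi|^2=4D\int q\,|z|^{p-2}\ip\psi\phi^2\,dx+\alpha|\psi|^2
\qquad\text{for all }\psi\in\R^D.
\]
\end{lemma}

\begin{proof}
The function $-\log|\det G|+\frac{4D}p\int\log(1+|G\phi|^p)+\frac\alpha2\|G\|_F^2$ tends to infinity as $G$ becomes singular or unbounded, so it has a minimizer. Differentiating along $(I+tA)G$ for all matrices $A$ gives
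\[
I=4D\int q|z|^{p-2}zz^\top+\alpha GG^\top.
\]
Taking traces gives $\int(1-q)\leq1/4$. Evaluating both quadratic forms at $G^{-\top}\psi$ gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:funk}]
For an operator $T$ and a function $S(y,x)=\ip{a(y)}{a'(x)}$, put $T[S]=\sum_l\ip{a_l}{Ta'_l}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
|T[S]|\leq\|T\|\,\|a\|_{L^2}\|a'\|_{L^2}.
\end{equation}
Let $K(y,x)=w(y)p_y(x)$, so that $L[S]=\iint KS$. Let $\Pi$ be the operator with kernel $1$, and put $U=\lambda|f|^2$. Suppose $\|L-F_n\|\leq\eta/n$ with $\eta\leq1/4$. The eigenvalues of $F_n$ are $P_l(0)$ for even $l$, with $r=n+1$. So \eqref{eq:legendre} gives $\|F_n-\Pi\|\leq1/n$, and hence $\|L-\Pi\|\leq2/n$.

We first show that $K$ is small on a large set. Represent points by unit vectors and let $S_0=(n+1)\ip yx^2$. Since $F_n[S_0]=0$, \eqref{eq:test} gives $\iint KS_0\leq2\eta$. Also $\|w-1\|_{L^2}=\|(L-F_n)1\|_{L^2}\leq\eta$. By Markov's inequality, there is a set $Y_0$ of measure at least $1/2$ on which
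\[
\tfrac12\leq w(y)\leq2,\qquad\int KS_0\,dx\leq16\eta,\qquad
\text{and, in part 1,}\quad\int Up_y\,dx\leq8E .
\]
The density of $\ip yx$ is $O(\sqrt n)$, so $\{x:S_0(y,x)\leq c_0\}$ has measure at most $1/4$ for an absolute $c_0>0$. Thus each $y\in Y_0$ has a set $X_y$ of measure at least $1/2$ on which $K\leq64\eta/c_0$.

Define $A$ by $e^{-A}=128\eta/c_0$. Since $e^{-U}\leq p_y\leq2K$, we have $U\geq A$ and $\log K\leq-A$ on $X_y$. Choose $\eta$ so that $A\geq128E$ in part~1 and $A\geq1$ in part~2. Every weight $q$ from Lemma~\ref{lem:scale} satisfies $\int_{X_y}q\geq1/4$.

\emph{Part 1.} Write $U=\sum_{l\leq m}\ip{\psi_l(y)}{\phi(x)}^2$ with $\phi=(1,\psi_X)\in\R^D$ and $D=md+1$. Apply Lemma~\ref{lem:scale} with $p=2$ and with $\alpha\sup_y\sum_l|\psi_l|^2\leq1/16$. Put $\psi_l'=G^{-\top}\psi_l$ and $\mathcal N(y)=\int qU\,dx$. On $Y_0$ we have $\mathcal N\geq A/4$, and therefore $\sum_l|\psi'_l|^2\leq5D\mathcal N$. In
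\[
S=\one_{Y_0}\frac{qU}{\mathcal N}
=\Big\langle\frac{\one_{Y_0}}{\mathcal N}\sum_l\psi'_l(\psi'_l)^\top,\ qzz^\top\Big\rangle_F,
\]
the two factors thus have norms at most $5D$ and $1$. For $y\in Y_0$, we have $\int S\,dx=1$ and $\int KS\,dx\leq64E/A\leq1/2$. Now \eqref{eq:test} gives $1/4\leq|(L-\Pi)[S]|\leq10D/n$.

\emph{Part 2.} Expanding $U$ gives $\log K=\ip{\psi(y)}{\phi(x)}$ in dimension $D\leq m(d+1)^2$, with one coordinate of $\phi$ equal to one. Apply Lemma~\ref{lem:scale} with $p=1$ and $\alpha\sup|\psi|^2\leq1/16$. Put $\psi'=G^{-\top}\psi$ and $\mathcal N(y)=\int q|\log K|\,dx$. Let $\mathcal N_1(y)$ be the part of this integral over $\{|\log K|\geq1\}$.

On $Y_0$ we have $\mathcal N_1\geq1/4$, so $\mathcal N\leq\mathcal N_1+1\leq5\mathcal N_1$. Since $|\log K|\leq|\psi'||z|$, the lemma gives $|\psi'|^2\leq4D\mathcal N|\psi'|+1/16$, and so $|\psi'|\leq5D\mathcal N$ on $Y_0$. The factors of
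\[
S=\one_{Y_0}\frac{q\log K}{\mathcal N}=\ip{\one_{Y_0}\psi'/\mathcal N}{qz}
\]
again have norms at most $5D$ and $1$. The function $(K-1)\log K$ is nonnegative, and is at least $\frac12|\log K|$ where $|\log K|\geq1$. Hence $\int(K-1)S\,dx\geq1/10$ on $Y_0$, and \eqref{eq:test} gives $1/20\leq10D/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

Throughout, $\delta=\lambda^{-1/2}\leq1/4$ and $\tau=\epsilon/\delta\leq1$. Condition \eqref{eq:goal} says that, for each $y$, the two integral kernels are within $\tau$ in $L^1(X)$.

\subsection{Upper Bound}

Partition $X$ into $O(1)$ small cubes $U$, and let $U^*$ be the intersection of $X$ with the tripled cube. For every $y$ and $U$ there is a set $I=I(y,U)$ of $n''$ coordinates such that
\begin{equation}\label{eq:graph}
|x_I-\tilde x_I|\lesssim|f(y,x)|+|f(y,\tilde x)|+|x_{I^c}-\tilde x_{I^c}|
\qquad(x,\tilde x\in U^*).
\end{equation}
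This is trivial if $|f(y,\cdot)|>1/M$ on $U^*$. Otherwise take the columns of the minor in (ii); by (i), $\nabla_xf$ is nearly constant on the small box $U^*$. By \eqref{eq:graph} and Fubini's theorem, $\{x:|f(y,x)|\leq s\}$ has measure $O(s^{n''})$ for all $s>0$.

Extend $f(y,\cdot)$ to a compactly supported function on $\R^n$ with comparable $C^k$ norm. Expand it in compactly supported $C^k$ Daubechies wavelets~\cite{daub}: scaling functions at a level $j_0$, and wavelets $\varphi^e(2^jx-q)$ with $j\geq j_0$, $q\in\Z^n$ and finitely many types $e$. At level $j$ the supports have bounded overlap and the coefficients are $O(2^{-jk})$, with constants independent of $j_0$. Discard the functions whose supports miss $X$. For large fixed $j_0$, we can assign each remaining wavelet to a cube $U$ such that $U^*$ contains the part of its support in $X$.

Let $J\geq j_0$, and put $\varrho_j=2^{-j}+\delta(J-j+1)$ and $P_j=\lceil C_12^j\varrho_j\rceil$ for $j_0\leq j\leq J$. Call two wavelets \emph{$I$-equivalent} if they have the same $j,e,U$ and their indices satisfy $q_{I^c}=\tilde q_{I^c}$ and $q_I\equiv\tilde q_I\pmod{P_j}$. Let $V\subset C(X)$ be spanned by the scaling functions and by the sums over all $I$-equivalence classes, for all $I$. This space does not depend on $y$, and since $n'\geq1$,
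\begin{equation}\label{eq:dim}
\dim V\lesssim\sum_{j_0\leq j\leq J}2^{jn'}P_j^{n''}\lesssim2^{Jn'}+\delta^{n''}2^{Jn}.
\end{equation}

Fix $y$. Call a wavelet of level $j$ \emph{active} if its support contains a point of $X$ where $|f(y,\cdot)|\leq\varrho_j$. If $C_1$ is large, \eqref{eq:graph} shows that each $I(y,U)$-equivalence class assigned to $U$ has at most one active member. Give the whole class the coefficient of that member, or zero if there is none. Together with the scaling part of $f(y,\cdot)$, this defines $\hat f\in V^m$.

At a point $x$, level $j\leq J$ contributes no error if $|f|\leq\varrho_j$, and an error $O(2^{-jk})$ otherwise. In the second case, $2^{-j}<|f|$ and $J-j<|f|/\delta$. The sum of these errors is therefore at most $C2^{-j_0(k-1)}|f|$, and also at most $C2^{-Jk}2^{k|f|/\delta}$. The levels above $J$ contribute $O(2^{-Jk})$. Fix $j_0$ large, and then take $J$ with $2^{-Jk}$ comparable to a small multiple of $\epsilon$. We obtain $\dim V\lesssim d_*$ from \eqref{eq:dim}, and
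\begin{equation}\label{eq:envelope}
|\hat f-f|<\min\big\{\epsilon+|f|/4,\ \epsilon\,2^{k|f|/\delta}\big\}\qquad\text{on }X.
\end{equation}

Condition \eqref{eq:envelope} is open in $y$ and convex in $\hat f$. A partition of unity thus gives a continuous map $y\mapsto\hat f(y,\cdot)\in V^m$ satisfying it. In a basis of $V$, this is a factorization of width $\dim V$.

Put $t=|f|/\delta$ and $\hat t=|\hat f|/\delta$. By \eqref{eq:envelope}, $\hat t\geq3t/4-1$ and $|\hat t-t|\leq\tau2^{kt}$. The mean value theorem gives $|e^{-\hat t^2}-e^{-t^2}|\lesssim\tau e^{-t^2/4}$. By the sublevel bound, the integral of this over $X$ is $O(\tau\delta^{n''})$. For positive functions $g,\hat g$, we have
\[
\big\|g/\|g\|_1-\hat g/\|\hat g\|_1\big\|_1\leq2\|g-\hat g\|_1/\|g\|_1 .
\]
By (iii), the normalized kernels therefore differ by $O(\tau)$ in $L^1(X)$. Replacing $\epsilon$ by a constant multiple proves part~1.\qed

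\subsection{Configurations with Many Incidences}

The distribution of sublattices of $\Z^s$ is studied in \cite{schmidt}. We need only the following elementary estimate.

\begin{lemma}\label{lem:subspaces}
Let $1\leq r<s$, and let $\mathcal B$ be a ball in the Grassmannian of $r$-dimensional subspaces of $\R^s$. For small $h$, the ball contains $\gtrsim h^{-r(s-r)}$ subspaces at mutual distances $\gtrsim h$, each spanned by integer vectors $v_1,\dots,v_r$ with
\[
\Big|\sum_ia_iv_i\Big|\asymp h^{-(s-r)/s}|a|\qquad(a\in\R^r).
\]
The constants and the threshold for $h$ depend only on $s$ and the radius of $\mathcal B$.
\end{lemma}

\begin{proof}
Put $Q=h^{-(s-r)/s}$, $H=h^{-r/s}$ and $\mathcal D=Q^r=H^{s-r}$. We find $\gtrsim\mathcal D^s$ rational subspaces $W\in\mathcal B$ such that all successive minima of $W\cap\Z^s$ are $\asymp Q$, and all those of $W^\perp\cap\Z^s$ are $\asymp H$. This assertion is symmetric under orthogonal complements, so we may assume $r\leq s-r$, that is, $H\leq Q$.

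Let $e_1,\dots,e_r$ be an orthonormal basis of the center of $\mathcal B$. For small fixed $c$, there are $\asymp Q^{rs}=\mathcal D^s$ tuples of integer vectors with $|v_i-Qe_i|\leq cQ$, and each spans a subspace in $\mathcal B$. Discard the tuples that are orthogonal to a primitive integer vector $z$ with $|z|\leq c_1H$, where $c_1\leq1$. The vectors with entries $z_j,-z_i$ in positions $i,j$ and zeros elsewhere span $z^\perp$, and have length at most $Q$. By (L1) and (L2), the number of discarded tuples is
\[
\lesssim\sum_{0<|z|\leq c_1H}(Q^{s-1}/|z|)^r\lesssim c_1^{s-r}Q^{rs}.
\]
For small $c_1$, at least half of the tuples remain.

Let $W$ be spanned by a remaining tuple. The two lattices have a common determinant $\lesssim\mathcal D$. The minima of $W^\perp\cap\Z^s$ are at least $c_1H$, so by (L3) they are $\asymp H$ and the determinant is $\asymp\mathcal D$. The minima of $W\cap\Z^s$ are at most $2Q$, and hence are $\asymp Q$. By (L1), each $W$ arises from $O(1)$ tuples. This proves the assertion.

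Independent vectors attaining the minima of $W\cap\Z^s$ have lengths $\asymp Q$ and span a volume $\gtrsim Q^r$. All singular values of their matrix are therefore $\asymp Q$. If $W\neq W'$, some such vector of $W$ has a nonzero integer inner product with some such vector of $(W')^\perp$. So the distance between $W$ and $W'$ is $\gtrsim1/(QH)=h$.
\end{proof}

Let $f_0$ be as in part~2 of the theorem. Write $f_0=x''-y''-\beta(y',x')$, where $\beta$ is bilinear and is either zero or $y'x'$. Define the tube
\[
\mathcal T=\{(y,x)\in Y\times X:f_0(y,x)\in[\delta,2\delta]^{n''}\}.
\]
Under the uniform probability on $\mathcal T$, the variables $y,x',f_0$ are independent and uniform on their ranges. In particular, every coordinate of $(y,x)$ has a bounded density.

\begin{lemma}\label{lem:design}
For $h\leq h_0$, there are random families $(y_j)_{j\leq s_1}$ in $Y$ and $(x_i)_{i\leq s_2}$ in $X$, and a fixed nonempty set $\Gamma$ of index pairs, such that:
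\begin{enumerate}
\item[(a)] the points $(y_j,x_i)$, $(j,i)\in\Gamma$, lie in $\mathcal T$ at mutual distances $\gtrsim h$;
\item[(b)] for a uniformly chosen $(j,i)\in\Gamma$, the law of $(y_j,x_i)$ is at most $C$ times the uniform probability on $\mathcal T$;
\item[(c)] $|\Gamma|\gtrsim(h^{-n'}+\delta^{n''}h^{-n})(s_1+s_2)$.
\end{enumerate}
The constants and $h_0$ depend only on the dimensions.
\end{lemma}

\begin{proof}
Suppose first that $\delta\geq C_2h$ for a large constant $C_2$. Take grids of spacing $h$ in $\frac12Y$ and $\frac9{10}X$, and let $\Gamma$ consist of the pairs with $f_0\in[\frac54\delta,\frac74\delta]^{n''}$. Then $|\Gamma|\asymp\delta^{n''}h^{-N-n}$ and $s_1+s_2\lesssim h^{-N}$. Shift the two grids by independent uniform vectors in $[0,h]^N$ and $[0,h]^n$. A random pair is then uniform on a subset of $\mathcal T$ of volume $\asymp\delta^{n''}$. All three properties follow.

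Now suppose $\delta<C_2h$. It suffices to find a deterministic configuration in a small fixed neighborhood of the origin such that the pairs in $\Gamma$ are $ch$-separated zeros of $f_0$ and $|\Gamma|\gtrsim h^{-n'}(s_1+s_2)$. Indeed, choose $(a',a'',t)$ uniformly in a small fixed box and, independently, $z$ uniformly in $[\delta,2\delta]^{n''}$. Apply the uniformly bi-Lipschitz maps
\[
y\mapsto\big(y'+a',\ y''+a''-\beta(y'+a',t)\big),\qquad
x\mapsto\big(x'+t,\ x''+a''+\beta(a',x')+z\big).
\]
They change $f_0$ to $f_0+z$, which gives (a). For a fixed pair, the map from $(a',a'',t,z)$ to the new values of $(y,x',f_0)$ is injective and preserves volume, which gives (b).

In Example~\ref{ex:flat}, take $y''=x''=0$, let $y',x'$ run over grids of spacing $h$, and use all pairs. This works because $N-n''\geq n'$.

In Example~\ref{ex:plane}, identify each plane with the subspace $W\subset\R^{n+1}$ spanned by the vectors $(1,x)$ with $x$ in the plane. Lemma~\ref{lem:subspaces} with $(r,s)=(n'+1,n+1)$ gives $s_1\gtrsim h^{-N}$ planes near $y=0$ that are $ch$-separated, with spanning vectors $v_i$ of length $\asymp h^{-n''/(n+1)}$.

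For each plane, $a\mapsto\sum a_iv_i$ induces a uniformly bi-Lipschitz map from $\R\mathrm P^{n'}$ onto the projective space of $W$. Some ball of fixed radius is thus mapped to points $[1:x]$ with $x$ in the prescribed neighborhood. Apply Lemma~\ref{lem:subspaces} to this ball with $(r,s)=(1,n'+1)$. We get $\gtrsim h^{-n'}$ points on the plane that are $ch$-separated, and we put these incidences in $\Gamma$. Every such point is represented by a vector of $\Z^{n+1}$ of length $O(h^{-n''/(n+1)-n'/(n'+1)})$. The number of distinct points on all planes together is therefore
\[
s_2\lesssim h^{-n''-n'-n'n''/(n'+1)}\leq h^{-n''-n'n''}=h^{-N}.
\]
The second inequality holds because $n''\geq2$ implies $n'n''\geq n'+1$. Hence $s_2\lesssim s_1$ and $|\Gamma|\gtrsim h^{-n'}s_1$, as required.
\end{proof}

For hyperplanes, use $h^{n/(n+1)}$ in place of $h$ in the second application of Lemma~\ref{lem:subspaces}. The integer vectors then have length $O(h^{-n/(n+1)})$, so again $s_2\lesssim h^{-n}\lesssim s_1$. Each plane carries $\gtrsim h^{-nn'/(n+1)}$ points, and the argument below gives Remark~\ref{rem:hyper}.

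\subsection{Lower Bound}

We will choose a small $\zeta$ and a large $A$ depending only on the dimensions, and take $\tau_0=1/A$. Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(0,1)^{N+n}$ and equal to one on $[\zeta,1-\zeta]^{N+n}$. Put $a=A\epsilon\leq\delta$ and $h=(a/\varsigma)^{1/k}$, where $\varsigma>0$ will depend only on $\mathcal U$. If $h>h_0$, then $d_*=O(1)$ and there is nothing to prove. Assume $h\leq h_0\leq1$.

Assign a sign $\sigma_Q$ to each cube $h(Q+[0,1)^{N+n})$, $Q\in\Z^{N+n}$, that meets $Y\times X$. Define
\[
f_\sigma(y,x)=f_0(y,x)+a\sum_Q\sigma_Q\,\varphi\big((y,x)/h-Q\big)\,(1,0,\dots,0).
\]
Then $\|f_\sigma-f_0\|_{C^k}\lesssim\varsigma$, so every $f_\sigma$ lies in $\mathcal U$ when $\varsigma$ is small.

Suppose that each $f_\sigma$ has an approximant satisfying \eqref{eq:goal} with $md\leq D$. Denote its integral kernel by $K_\sigma$. We show that $D\gtrsim d_*$.

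Put $Z_\sigma(y)=\int e^{-\lambda|f_\sigma|^2}dx$ and $\mathcal P_\sigma=\log(Z_\sigma K_\sigma)$. Since $|f_\sigma-f_0|\leq\delta$, we have $Z_\sigma\lesssim\delta^{n''}$, and so
\begin{equation}\label{eq:tv}
\iint\big|e^{\mathcal P_\sigma}-e^{-\lambda|f_\sigma|^2}\big|\lesssim\tau\delta^{n''}.
\end{equation}
The function $\Theta=-\lambda(|f_0|^2+a^2)$ does not depend on $\sigma$ and is $O(1)$ on $\mathcal T$. At a point of $\mathcal T$ in the cube $Q$, we \emph{guess} that $\sigma_Q=1$ if $\mathcal P_\sigma<\Theta$, and that $\sigma_Q=-1$ otherwise. Where the bump equals one,
\[
-\lambda|f_\sigma|^2=\Theta-2\sigma_Q\lambda a(f_0)_1,\qquad
2A\tau\leq2\lambda a(f_0)_1\leq4.
\]
A wrong guess at such a point makes the integrand in \eqref{eq:tv} at least $cA\tau$. The other points form a fraction $O(\zeta)$ of $\mathcal T$, because each coordinate has bounded density. For every $\sigma$, the guess is thus wrong on a fraction $O(\zeta+1/A)$ of $\mathcal T$.

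Take the random configuration of Lemma~\ref{lem:design}. By (a), each cube contains at most $C_3$ pairs of $\Gamma$. By (b), we can choose $\zeta$ and $A$ so that, for each $\sigma$, the expected number of wrong guesses on $\Gamma$ is at most $|\Gamma|/(8C_3)$. Markov's inequality and averaging over $\sigma$ give one realization for which at least half of all $\sigma$ produce at most $|\Gamma|/(4C_3)$ wrong guesses.

Fix this realization and keep one pair from each occupied cube. This leaves $s\geq|\Gamma|/C_3$ pairs. At least half of $\{\pm1\}^s$ lies within Hamming distance $s/4$ of a vector of guesses on these pairs. By Hoeffding's inequality, such a Hamming ball contains at most a fraction $e^{-s/8}$ of $\{\pm1\}^s$. There are therefore at least $\frac12e^{s/8}$ different vectors of guesses.

On the other hand, fix one of the at most $D^2$ pairs $(m,d)$. After absorbing the scale into the embeddings,
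\[
\mathcal P_\sigma(y_j,x_i)=t_j-\big|\ip{\psi_Y(y_j)}{\psi_X(x_i)}+b(y_j)\big|^2
\]
for some real numbers $t_j$. The guesses are thus signs of $s$ fixed polynomials of degree four in the values $t_j,b(y_j),\psi_Y(y_j),\psi_X(x_i)$. These are at most $\nu=3D(s_1+s_2)$ real variables.

Warren's theorem~\cite{warren} states that $s\geq\nu$ polynomials of degree at most $l$ in $\nu$ variables have at most $(4els/\nu)^\nu$ strict sign patterns. Our convention for ties reduces to strict signs on adding one sufficiently small positive constant to all the polynomials. So either $\nu>s$, or
\[
\tfrac12e^{s/8}\leq D^2(16es/\nu)^\nu .
\]
In the second case, $D\leq\nu$ gives $s/\nu\leq8\log(s/\nu)+C$. In both cases $\nu\gtrsim s\gtrsim|\Gamma|$. By (c), $D\gtrsim h^{-n'}+\delta^{n''}h^{-n}\asymp d_*$. This proves part~2.\qed

\section{Proof of Proposition~\ref{prop:weak}}

Let $0<\eta<1/2$ and choose a finite $\eta$-net $(y_j)$ of $Y$. Choose disjoint sets $E_j\subset X$, each a finite union of small balls, whose normalized measures are within $\eta$ of $\mu_{y_j}$ in the Wasserstein distance $W_1$. Put $\psi_X=y_j$ on $E_j$. Elsewhere let $\psi_X$ equal a fixed point at distance at least one from $Y$.

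The function $f(y,x)=\psi_X(x)-y$ has width one and $N$ components. The density $p_y$ is constant on each $E_j$. Its mass outside the sets $E_j$ with $|y_j-y|\leq2\eta$ is at most $e^{-3\lambda\eta^2}/\min_j|E_j|$. The map $y\mapsto\mu_y$ is uniformly continuous in $W_1$. Taking $\eta$ small and then $\lambda$ large thus gives $W_1(p_y\,dx,\mu_y)\leq\epsilon/2$ for all $y$.

By Lusin's theorem, we can make $\psi_X$ continuous by changing it on a set of arbitrarily small measure. At fixed $\lambda$, this changes $p_y$ arbitrarily little in $L^1(X)$, uniformly in $y$. Use the given weight $w$, and replace $\epsilon$ by $\epsilon/\max w$.\qed

\end{document}
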